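# A PRODUCT BOUND ON BLOCKING AND THE WORST CASE OF NON-IDLING POLICIES IN A DYNAMIC ROUTING PROBLEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A failure prone lead machine feeds $n$ finite buffers, each drained by a failure prone machine of its own. We ask how much throughput can be lost by routing badly. The machines are independent and stationary, and the lead machine has exponential up times and i.i.d. repair times. We prove that under every non-idling policy, the fraction of the lead machine's capacity lost to blocking is at most the product of the fractions lost by the $n$ branches when each operates alone. Hence every such policy attains at least $1-(1-1/n)^n$ of the optimal total throughput. For two buffers this is $3/4$, whatever the switching curve. The constant is best possible, even for Markovian machines. For two buffers we also find the best constant when the two outputs have different values. The main tool is an inequality of van den Berg–Kesten type: however a renewal stream is divided, its substreams are jointly dominated by independent copies of the whole stream.

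Key words: Unreliable queueing systems; dynamic routing; blocking; renewal processes; correlation inequalities.

## 1. INTRODUCTION

### Overview

Research on dynamic routing to parallel queues has concentrated on the best policy. With identical servers, a shortest queue rule is often optimal (Ref. 1). Without symmetry, one usually settles for the existence of a switching curve (Ref. 2). Tsitsiklis (Ref. 3) treated a fluid system in which one unreliable machine feeds two others through finite buffers. He proved that the cost-to-go functions are convex and deduced that optimal policies are described by switching curves. These curves are expensive to compute (Ref. 4), and Ref. 3 ends with the empirical observation that performance seems to depend little on where they are drawn.

This observation suggests a question about the *worst* policy. Suppose that no machine is ever idled voluntarily, but that the routing is otherwise as bad as possible. How much of the optimal throughput remains?

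The closest guarantees come from competitive analysis. If material and empty space are interchanged, the lead machine becomes the server of a multi-queue switch. For a reliable server, equal buffers and adversarial arrivals, every work-conserving policy obtains one half of the clairvoyant optimum (Ref. 5). With many large buffers, even serving the longest queue guarantees essentially no more (Ref. 6). A specially designed fractional policy obtains $1-1/e$ (Ref. 7), and this is optimal for many queues (Ref. 8). In stochastic models, loss probabilities have been bounded for particular overflow disciplines with Poisson input (Refs. 9–10). We know of no earlier guarantee above one half that covers all non-idling policies for the system of Ref. 3.

In this paper we determine the exact guarantee, for any number $n$ of buffers. With independent stationary machines, and exponential up times and i.i.d. repairs at the lead machine, it is

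$$\gamma_n=1-(1-1/n)^n. \tag{1.1}$$

Thus every non-idling policy attains $3/4$ of the optimal total throughput when $n=2$, and more than $1-1/e$ for all $n$. If independence is dropped, or if the lead machine fails only partially, no constant above $1/2$ is valid.

### Problem Description

Machine $M_0$ has an unlimited supply and divides its output among buffers $B_1,\ldots,B_n$. Buffer $B_i$ is drained by machine $M_i$. Under a non-idling policy, $M_0$ loses capacity only when all buffers are full. Let $\beta$ be the fraction of its capacity lost in this way, and let $\beta_i$ be the fraction that would be lost if only branch $i$ were present. Our main inequality is

$$\beta\le\beta_1\beta_2\cdots\beta_n. \tag{1.2}$$

Each buffer certainly holds no more than it would if it were offered the entire output of $M_0$. This comparison does not prove (1.2), because the $n$ comparison systems share the lead machine and tend to be full at the same time. We must also use the fact that material sent to one buffer is not sent to another. We show that this fact allows each comparison system to be given its own independent lead machine.

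Buffer levels are naturally expressed in terms of the supply read backwards in time. In that direction, even a feedback policy anticipates the future. We therefore need an inequality for a renewal stream that is divided with full knowledge of its sample path. For a single time instant and a product event, this is the classical "new better than used" property of renewal counts (Ref. 11). For vectors with independent new better than used coordinates, it is the theorem of van den Berg and Kesten (Ref. 12). In Section 3 we build on their theorem to treat whole paths of an arbitrary renewal process.

Section 4 proves (1.2), Section 5 derives the guarantees, and Section 6 shows that they are sharp. Section 7 extends (1.2) to queues with discrete customers.

## 2. THE ROUTING PROBLEM

In this section we specify the machines, the controls and the performance criterion.

Let $\alpha_i(t)\in\{0,1\}$, $t\in\mathbb R$, indicate whether $M_i$ is up. Its paths are right-continuous, with finitely many jumps in bounded intervals. Except in Proposition 6.1, we assume the following of our fluid systems.

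(A1) The processes $\alpha_0,\ldots,\alpha_n$ are independent, and each is stationary.

(A2) The up and down times of $M_0$ are mutually independent. The up times are exponential with rate $p_0$, and the down times are identically distributed with finite mean. The case $\alpha_0\equiv1$ is allowed.

We call the system *Markovian* if every $\alpha_i$ is a Markov chain with failure rate $p_i>0$ and repair rate $r_i>0$.

Given maximum rates $\lambda^*,\mu_i^*>0$, write

$$a(t)=\lambda^*\alpha_0(t),\qquad s_i(t)=\mu_i^*\alpha_i(t),\qquad A=E[a(t)].$$

Let $N=(N_1,\ldots,N_n)$ be the buffer sizes, with $0<N_i<\infty$. A *control* $u$ consists of measurable processes $\lambda_i(t),\mu_i(t)$, $t\ge0$, satisfying

$$\lambda_i\ge0,\qquad \sum_i\lambda_i\le a,\qquad 0\le\mu_i\le s_i, \tag{2.1}$$

$$x_i(t)=x_i(0)+\int_0^t(\lambda_i-\mu_i)\in[0,N_i]. \tag{2.2}$$

A control may be randomized and may depend on the future. It is *causal* if it uses only the past and present states. It is *non-idling* if, almost surely, for almost every $t$:

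(N1) $\mu_i(t)=s_i(t)$ whenever $x_i(t)>0$;

(N2) $\sum_i\lambda_i(t)=a(t)$ whenever $x(t)\ne N$.

A switching policy that runs the machines at their highest feasible rates is non-idling, wherever its curves lie.

The loss rate is $\ell=a-\sum_i\lambda_i$. At almost every time at which $x=N$ we have $\dot x=0$. For a non-idling control, therefore,

$$\ell(t)=\Big(a(t)-\sum_i s_i(t)\Big)^+\mathbf 1\{x(t)=N\}\quad\text{a.e.} \tag{2.3}$$

*Line $i$* is the system consisting of $M_0$, $B_i$ and $M_i$ alone, started full and operated without idling. Its level $y_i(t)$ has velocity $a-s_i$, except that it is held at $0$ or $N_i$ when this velocity points outwards. Its loss rate is

$$\ell_i(t)=(a(t)-s_i(t))^+\mathbf 1\{y_i(t)=N_i\}. \tag{2.4}$$

The *priority rule* offers the whole flow $a(t)$ to $B_1$, and offers to $B_{k+1}$ whatever $B_k$ cannot accept. Each branch is operated without idling. This rule is causal, piecewise constant and non-idling. For $n=2$ it is the switching policy whose curve follows two sides of the rectangle of buffer levels.

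### Performance Criterion

A unit of output of $M_i$ is worth $c_i>0$, and there is no storage cost. We define

$$G^u=\liminf_{t\to\infty}\frac1tE\int_0^t\sum_ic_i\mu_i,\qquad \beta^u=\limsup_{t\to\infty}\frac1{At}E\int_0^t\ell. \tag{2.5}$$

If all $c_i=1$, conservation of flow gives $G^u=A(1-\beta^u)$. Let $G^*$ be the supremum of $G^u$ over causal controls, and let $G^{**}\ge G^*$ be its supremum over all controls.

The Markovian case with $n=2$ is the problem of Ref. 3 with zero storage cost and with the machines started in steady state. The average cost considered there is $-G^u$.

## 3. DIVIDING A RENEWAL STREAM

This section does not depend on the queueing model. We first recall the inequality of Ref. 12 for geometric variables. We then apply it repeatedly, once for each value that a gap of the renewal process can take. Finally, we pass to general gaps and to fluid streams.

**Lemma 3.1** (van den Berg and Kesten)**:** Let $H$ be a vector of $K$ independent variables with values in $\mathbb N=\{0,1,\ldots\}$ and $P(H_j\ge k)=q^k$, where $0<q<1$. Let $H^1,\ldots,H^n$ be independent copies of $H$. For every bounded nondecreasing $\phi:(\mathbb N^K)^n\to\mathbb R$,

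$$E\max_{h^1+\cdots+h^n=H}\phi(h^1,\ldots,h^n)\le E\phi(H^1,\ldots,H^n). \tag{3.1}$$

**Proof:** Let $K=1$. By integrating over level sets, we may assume that $\phi$ is the indicator of a nonempty increasing set $U\subset\mathbb N^n$. Choose $k\in U$ with the smallest coordinate sum. The left side of (3.1) is

$$q^{k_1+\cdots+k_n}=P(H^i\ge k_i\text{ for all }i),$$

which is at most the right side.

For general $K$, replace the coordinates of $H$ by independent copies one at a time. At each step, condition on all other variables and maximize over the divisions of the other coordinates not yet replaced. The result is a nondecreasing function of the $n$ shares of the current coordinate, so the case $K=1$ applies. ∎

A *stream* is a nondecreasing sequence $\sigma=(\sigma_1,\sigma_2,\ldots)$ in $[0,\infty]$. We set $\sigma_0=0$. The streams form a compact metrizable space $\Sigma$ in the product topology. The counting function of $\sigma$ is

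$$R_\sigma(v)=\#\{k\ge1:\sigma_k\le v\},\qquad 0\le v<\infty.$$

We write $\sigma\preceq\sigma'$ if $R_\sigma\le R_{\sigma'}$, or equivalently if $\sigma'_k\le\sigma_k$ for all $k$. Tuples of streams are ordered componentwise, and "increasing" refers to this order. A *renewal stream* has i.i.d., finite, nonnegative gaps $\sigma_k-\sigma_{k-1}$, $k\ge1$.

A *division* of $\sigma$ assigns each index $k\ge1$ to one of $n$ classes. It produces $n$ subsequences, which we complete with the value $\infty$ if they are finite.

A *test function* is a bounded, increasing Borel function $\Phi$ on $\Sigma^n$ that depends only on the first $K$ terms of each argument, for some $K$. Define

$$\Phi^\vee(\sigma)=\sup\{\Phi(\rho^1,\ldots,\rho^n):(\rho^1,\ldots,\rho^n)\text{ is a division of }\sigma\}. \tag{3.2}$$

Only the first $K$ indices of each class matter, so this is a countable supremum. Thus $\Phi^\vee$ is Borel. It is also increasing.

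**Proposition 3.1:** Let $\tau$ be a renewal stream whose gaps take finitely many values, and let $\tau^1,\ldots,\tau^n$ be independent copies of it. For every test function $\Phi$,

$$E\Phi^\vee(\tau)\le E\Phi(\tau^1,\ldots,\tau^n). \tag{3.3}$$

**Proof:** We use induction on the number of gap values. If there is only one, then $\tau$ is deterministic, and (3.3) holds because every subsequence $\rho$ of $\tau$ satisfies $\rho\preceq\tau$.

Otherwise, let $b$ be the largest value. Call a gap *long* if it equals $b$, and *short* if it does not. Given nonnegative integers $h=(h_0,h_1,\ldots)$, form the infinite word

$$\mathsf S^{h_0}\,\mathsf L\,\mathsf S^{h_1}\,\mathsf L\cdots,$$

and let $l_k(h)$ be the number of $\mathsf L$'s among its first $k$ letters. For $\sigma\in\Sigma$, define a stream $\Psi(h,\sigma)$ by

$$\Psi(h,\sigma)_k=b\,l_k(h)+\sigma_{k-l_k(h)}. \tag{3.4}$$

This operation inserts long gaps among the gaps of $\sigma$, at the places prescribed by the word. Its first $K$ terms depend only on $h_0,\ldots,h_{K-1}$ and $\sigma_1,\ldots,\sigma_K$.

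We have $\tau=\Psi(H,\eta)$, where $H$ lists the numbers of short gaps between successive long ones and $\eta$ consists of the partial sums of the short gaps. The $H_j$ are i.i.d. geometric. The stream $\eta$ is independent of $H$ and is a renewal stream with one gap value fewer.

We need three properties of $\Psi$.

(a) $\Psi(h,\sigma)$ is increasing in $\sigma$. This is immediate from (3.4).

(b) If all gaps of $\sigma$ are at most $b$, then $\Psi(h,\sigma)$ is increasing in $h$. Indeed, raising $h$ cannot raise $l_k(h)$, and $l\mapsto bl+\sigma_{k-l}$ is nondecreasing.

(c) For every division $(\rho^i)$ of $\Psi(h,\sigma)$, there are sequences $h^1+\cdots+h^n=h$ and a division $(\sigma^i)$ of $\sigma$ such that

$$\rho^i\preceq\Psi(h^i,\sigma^i),\qquad i=1,\ldots,n. \tag{3.5}$$

To prove (c), note that the given division assigns a class to every letter of the word of $h$. Give index $m$ of $\sigma$ the class of the $m$-th $\mathsf S$, and assign any unused indices arbitrarily. Let $h^i_j$ count the $\mathsf S$'s of class $i$ in the block $\mathsf S^{h_j}$. The word of $h^i$ is then obtained by deleting the $\mathsf S$'s of the other classes and keeping *all* the $\mathsf L$'s.

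Consider the $k$-th letter of class $i$. (If it does not exist, then $\rho^i_k=\infty$ and there is nothing to check.) Suppose that the original word, up to and including this letter, contains $l$ letters $\mathsf L$ and $m$ letters $\mathsf S$, and that $m'$ of these $\mathsf S$'s have class $i$. Then $k\le l+m'$ and $\sigma^i_{m'}\le\sigma_m$. Hence

$$\Psi(h^i,\sigma^i)_k\le\Psi(h^i,\sigma^i)_{l+m'}=bl+\sigma^i_{m'}\le bl+\sigma_m=\rho^i_k,$$

which proves (3.5).

Now put

$$\Phi_h(\sigma^1,\ldots,\sigma^n)=\max_{h^1+\cdots+h^n=h}\Phi\big(\Psi(h^1,\sigma^1),\ldots,\Psi(h^n,\sigma^n)\big).$$

By (a), this is a test function. By (c), $\Phi^\vee(\Psi(h,\sigma))\le(\Phi_h)^\vee(\sigma)$. Conditioning on $H$ and applying the induction hypothesis gives

$$E\Phi^\vee(\tau)\le E\Phi_H(\eta^1,\ldots,\eta^n), \tag{3.6}$$

where the $\eta^i$ are independent copies of $\eta$, independent of $H$.

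All gaps of the $\eta^i$ are short. By (b), we may therefore apply Lemma 3.1 conditionally on these streams. It bounds the right side of (3.6) by

$$E\Phi\big(\Psi(H^1,\eta^1),\ldots,\Psi(H^n,\eta^n)\big)=E\Phi(\tau^1,\ldots,\tau^n).\qquad∎$$

**Theorem 3.1:** Let $\tau$ be a renewal stream whose gaps are not almost surely zero. Let $\rho^1,\ldots,\rho^n$ be random streams, depending on $\tau$ and on each other in any way, such that almost surely

$$R_{\rho^1}(v)+\cdots+R_{\rho^n}(v)\le R_\tau(v),\qquad\forall v\ge0. \tag{3.7}$$

Let $\tau^1,\ldots,\tau^n$ be independent copies of $\tau$. Then, for every bounded increasing Borel function $\Phi$,

$$E\Phi(\rho^1,\ldots,\rho^n)\le E\Phi(\tau^1,\ldots,\tau^n). \tag{3.8}$$

**Proof:** Write $\boldsymbol\rho$ and $\boldsymbol\tau$ for the two tuples. Since $R_\tau$ is almost surely finite, we can merge the finite terms of the $\rho^i$ into one nondecreasing list. By (3.7), its $k$-th term is at least $\tau_k$. Give index $k$ the class of that term, and assign any remaining indices arbitrarily. The resulting division of $\tau$ dominates $\boldsymbol\rho$. Hence $\Phi(\boldsymbol\rho)\le\Phi^\vee(\tau)$ for every test function.

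Let $C$ be a closed set whose indicator is a test function. Replace each gap $\xi$ by $\min\{m,2^{-m}\lfloor2^m\xi\rfloor\}$, and denote the rounded streams by the superscript $(m)$. Since $\tau\preceq\tau^{(m)}$, Proposition 3.1 gives

$$P(\boldsymbol\rho\in C)\le E\,\mathbf 1_C^\vee(\tau^{(m)})\le P(\boldsymbol\tau^{(m)}\in C).$$

As $m\to\infty$ we have $\boldsymbol\tau^{(m)}\to\boldsymbol\tau$. Because $C$ is closed,

$$P(\boldsymbol\rho\in C)\le P(\boldsymbol\tau\in C). \tag{3.9}$$

Next let $U$ be any increasing Borel set, and let $D\subset U$ be compact. Let $C_K$ consist of the tuples that dominate some element of $D$ in the first $K$ terms of each stream. By compactness, the $C_K$ are closed and decrease to a subset of $U$. They contain $D$, and (3.9) applies to each of them. Thus $P(\boldsymbol\rho\in D)\le P(\boldsymbol\tau\in U)$.

Inner regularity now gives (3.8) for $\Phi=\mathbf 1_U$. Integration over level sets gives the general case. ∎

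**Corollary 3.1:** Let $Z(v)$ be the total capacity during $[0,v]$ of a machine with rate $\lambda^*$ that satisfies (A2) and begins an up period at time $0$. Let $Z_1,\ldots,Z_n$ be nonnegative, nondecreasing, continuous random functions on $[0,t]$, with $\sum_iZ_i\le Z$. Let $\Phi_1,\ldots,\Phi_n$ be bounded, nonnegative, measurable functionals of bounded right-continuous functions on $[0,t]$. Assume that they are nondecreasing for the pointwise order and Lipschitz for the supremum norm. Then

$$E\prod_i\Phi_i(Z_i)\le\prod_iE\Phi_i(Z). \tag{3.10}$$

**Proof:** Fix $\delta>0$ and put $\tau_k=\min\{v:Z(v)\ge k\delta\}$. The values of $Z$ at which failures occur form a Poisson process. The gap $\tau_k-\tau_{k-1}$ equals $\delta/\lambda^*$ plus the repair times of the failures located in $[(k-1)\delta,k\delta)$. These gaps are i.i.d., and $R_\tau=\lfloor Z/\delta\rfloor$.

The counting functions $\lfloor Z_i(\min\{v,t\})/\delta\rfloor$ satisfy (3.7). Apply Theorem 3.1 to the function $\prod_i\Phi_i(\min\{\delta R_{\sigma^i},\lambda^*t\})$, with the counting functions restricted to $[0,t]$. This gives (3.10) with $Z_i$ and $Z$ rounded down to multiples of $\delta$. Now let $\delta\downarrow0$. ∎

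## 4. THE PRODUCT BOUND

We now express buffer levels as monotone functionals of the past supply and apply Corollary 3.1. The expression is a form of the known formula for reflection on an interval (see Ref. 13). We verify the version that we need.

Fix $t>0$ and a path of $\alpha_i$. For a bounded right-continuous function $z$ on $[0,t]$, put $w(v)=z(v)-\int_{t-v}^ts_i$ and

$$\Gamma_i(z)=\inf_{0\le v\le t}\max\Big\{N_i+w(v),\ \sup_{0\le v'\le v}w(v')\Big\}. \tag{4.1}$$

This functional is nondecreasing and 1-Lipschitz. It is measurable, since right-continuity reduces the extrema to countable ones. Define also

$$Z(v)=\int_{t-v}^ta,\qquad Z_i(v)=\int_{t-v}^t\lambda_i. \tag{4.2}$$

**Lemma 4.1:** a) Under any control satisfying (N1), $x_i(t)\le\Gamma_i(Z_i)$.

b) For line $i$, $y_i(t)=\Gamma_i(Z)$.

**Proof:** a) Take $z=Z_i$ and fix $v$. If $x_i$ has no zero in $[t-v,t]$, then

$$x_i(t)=x_i(t-v)+w(v)\le N_i+w(v).$$

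Otherwise, let $t-v'$ be its last zero in that interval. Then $x_i(t)=w(v')$.

b) Part (a) and monotonicity give $y_i(t)\le\Gamma_i(Z)$. For the converse, take $z=Z$ and let $t-v$ be the last time in $[0,t]$ at which line $i$ is full. After that time it accepts all the offered flow. So $y_i(t)\ge y_i(t-v')+w(v')$ for every $v'\le v$. For this $v$, both terms of the maximum in (4.1) are therefore at most $y_i(t)$. ∎

Set $\beta_i(t)=E\ell_i(t)/A$. By stationarity, we may shift the terminal time in (4.1) to $0$. Increasing $t$ then only enlarges the range of the infimum, so $\beta_i(t)$ is nonincreasing. We denote its limit by $\beta_i$. By conservation of flow, the long-run throughput of line $i$ is

$$F_i=A(1-\beta_i). \tag{4.3}$$

For Markovian machines, $F_i$ is given by the classical analysis of a single fluid buffer (Ref. 14).

**Theorem 4.1:** Assume (A1)–(A2). Every non-idling control $u$, causal or not, satisfies

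$$\frac{E\ell(t)}A\le\prod_{i=1}^n\beta_i(t)\quad\text{for almost every }t. \tag{4.4}$$

In particular, $\beta^u\le\beta_1\cdots\beta_n$.

**Proof:** Fix $t$. Let $P'$ denote probability conditional on $\alpha_0(t)=1$ and on the entire paths of $\alpha_1,\ldots,\alpha_n$. Under $P'$, the functionals $\Gamma_i$ are deterministic.

Read $\alpha_0$ backwards from $t$. The age of the current up period has the equilibrium distribution of an exponential variable, which is the same exponential distribution. The earlier down and up periods are independent of it and have their usual laws. By (A1), conditioning on the other machines does not affect these facts. Thus $Z$ has, under $P'$, the law required by Corollary 3.1. Moreover, $\sum_iZ_i\le Z$ by (2.1).

Apply that corollary with $\Phi_i=\phi_i\circ\Gamma_i$, where the $\phi_i$ are nondecreasing Lipschitz functions with values in $[0,1]$. Let them decrease to the indicators of $[N_i,\infty)$. Together with Lemma 4.1, this gives

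$$P'(x(t)=N)\le\prod_iP'(y_i(t)=N_i). \tag{4.5}$$

We also have the elementary inequality

$$\Big(1-\sum_i\frac{s_i(t)}{\lambda^*}\Big)^+\le\prod_i\Big(1-\frac{s_i(t)}{\lambda^*}\Big)^+. \tag{4.6}$$

Define

$$Q_i=\Big(1-\frac{s_i(t)}{\lambda^*}\Big)^+P'(y_i(t)=N_i).$$

Since $A=\lambda^*P(\alpha_0(t)=1)$, relations (2.3), (4.5) and (4.6) yield $E\ell(t)\le A\,E\prod_iQ_i$ for almost every $t$.

Each $Q_i$ is a function of the path of $\alpha_i$ alone, so the $Q_i$ are independent. By (2.4), $EQ_i=\beta_i(t)$. This proves (4.4), and averaging over time proves the last assertion. ∎

## 5. GUARANTEES FOR NON-IDLING CONTROLS

Theorem 4.1 bounds the throughput from below in terms of $A,F_1,\ldots,F_n$. In this section we bound the clairvoyant optimum from above in terms of the same numbers, and compare the two bounds.

**Lemma 5.1:** For every control and every set $I\subset\{1,\ldots,n\}$,

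$$\limsup_{t\to\infty}\frac1tE\int_0^t\sum_{i\in I}\mu_i\le\min\Big\{A,\sum_{i\in I}F_i\Big\}. \tag{5.1}$$

**Proof:** The bound $A$ follows from conservation of flow. For the other bound, let $\bar\lambda_i,\bar\mu_i$ be the flows in line $i$, and put

$$m(t)=\int_0^t(\mu_i-\bar\mu_i)+(x_i(t)-y_i(t))^+.$$

Then $m(0)=0$. Almost everywhere on $\{x_i\ge y_i\}$ we have $\dot m=\lambda_i-\bar\lambda_i$, which is nonpositive if $y_i<N_i$. Almost everywhere on $\{x_i\le y_i\}$ we have $\dot m=\mu_i-\bar\mu_i$, which is nonpositive if $y_i>0$.

One of these two cases always applies. Hence $m\le0$, and the cumulative output of $M_i$ never exceeds that of line $i$. ∎

**Theorem 5.1:** Assume (A1)–(A2), and let $c_1=\cdots=c_n=1$. Every non-idling control satisfies

$$G^u\ \ge\ A\Big[1-\prod_i\Big(1-\frac{F_i}A\Big)\Big]\ \ge\ \gamma_n\min\Big\{A,\sum_iF_i\Big\}\ \ge\ \gamma_nG^{**}. \tag{5.2}$$

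**Proof:** The first inequality is Theorem 4.1, and the last is Lemma 5.1. For the middle one, let $z=\sum_iF_i/A\in[0,n]$. By the inequality of arithmetic and geometric means, the bracket is at least $1-(1-z/n)^n$. This function is concave and nondecreasing on $[0,n]$, vanishes at $0$, and equals $\gamma_n$ at $1$. It is therefore at least $\gamma_n\min\{1,z\}$. ∎

**Corollary 5.1:** Assume (A1)–(A2) and $c_1\ge\cdots\ge c_n$. The priority rule satisfies $G^u\ge\gamma_nG^{**}$.

**Proof:** Under this rule, the first $k$ branches form a non-idling system of their own. By (5.2), their throughput is at least $\gamma_k\min\{A,\sum_{i\le k}F_i\}$, and $\gamma_k\ge\gamma_n$. Multiply by $c_k-c_{k+1}$, with $c_{n+1}=0$, and sum over $k$. The conclusion follows from Lemma 5.1. ∎

With unequal values, an arbitrary policy can also lose by favoring the less valuable output. For two buffers, the following result accounts for both effects.

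**Theorem 5.2:** Assume (A1)–(A2). Let $n=2$ and $\kappa=c_2/c_1\in(0,1]$. Every non-idling control satisfies $G^u\ge\gamma(\kappa)G^{**}$, where

$$\gamma(\kappa)=\min\Big\{\kappa,\ 1-\frac1{(1+\sqrt\kappa)^2}\Big\}. \tag{5.3}$$

**Proof:** Choose units so that $A=c_1=1$. The total throughput is at least $F_1+F_2-F_1F_2$, and that of $M_2$ is at most $F_2$. Hence

$$G^u\ge F_1(1-F_2)+\kappa F_2. \tag{5.4}$$

Lemma 5.1, applied to $\{1\}$ and $\{1,2\}$, gives

$$G^{**}\le F_1+\kappa\min\{F_2,1-F_1\}. \tag{5.5}$$

Write $\gamma=\gamma(\kappa)$, and subtract $\gamma$ times the right side of (5.5) from that of (5.4). The difference is piecewise affine in $F_2$, so it suffices to check that it is nonnegative at $F_2=0$, $1$ and $1-F_1$.

At $F_2=0$ it equals $(1-\gamma)F_1\ge0$. At $F_2=1$ it is at least $\kappa-\gamma\ge0$. At $F_2=1-F_1$ it equals

$$(1-\gamma)\big(F_1+\kappa(1-F_1)\big)-F_1(1-F_1).$$

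This is clearly nonnegative if $F_1\in\{0,1\}$. Otherwise it is nonnegative because $1-\gamma\ge(1+\sqrt\kappa)^{-2}$ and, by the Cauchy–Schwarz inequality,

$$\frac1{1-F_1}+\frac\kappa{F_1}\ge(1+\sqrt\kappa)^2.\qquad∎$$

## 6. SHARPNESS OF THE BOUNDS

We now construct Markovian systems in which the priority rule approaches the above bounds. The machines operate on widely separated time scales. Each buffer is large enough to smooth the failures of its own machine, but too small to smooth the overflow from the branches of higher priority. We begin with a standard fact about large buffers.

**Lemma 6.1:** A single buffer of size $N$ is offered flow at rate $a'(t)$, has output capacity $s(t)$, and is operated without idling. Suppose that $a'$ and $s$ are nonnegative functions of a stationary, irreducible, finite Markov chain. As $N\to\infty$, the throughput tends to $\min\{Ea',Es\}$, uniformly in the initial level.

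**Proof:** The throughput cannot exceed this minimum. For the lower bound, let $C$ bound both rates, let $y$ be the level and $\bar\mu$ the output rate, and put $z=y/N$. Input is rejected only when $z=1$, and output capacity is wasted only when $z=0$. Consequently,

$$\bar\mu+\frac d{dt}\Big(y-\frac{y^2}{2N}\Big)=(1-z)a'+zs.$$

On an interval of length $W$, the variable $z$ changes by at most $CW/N$. Summing over consecutive intervals shows that the throughput is at least

$$E\min\Big\{\frac1W\int_0^Wa',\ \frac1W\int_0^Ws\Big\}-\frac{C^2W}N.$$

Let $N\to\infty$ and then $W\to\infty$, and use the ergodic theorem. ∎

**Lemma 6.2:** Let $0<\theta_i\le e_i<1$ with $\sum_i\theta_i\le1$, and let $0<\epsilon<1$. There is a Markovian system with $\lambda^*=\mu_i^*=1$ and $A\ge1-\epsilon$ such that:

a) $e_k-\epsilon\le F_k\le e_k$ for every $k$;

b) some causal control gives every $M_k$ a throughput of at least $\theta_k-\epsilon$;

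c) under the priority rule, for every $k$,

$$\limsup_{t\to\infty}\frac1tE\int_0^t\mu_k\le e_k\prod_{j<k}(1-e_j)+\epsilon. \tag{6.1}$$

**Proof:** Choose $p_0,r_0>0$ so that $A=1-\epsilon/2$. The control in (b) will offer the flow $\theta_ka(t)$ to $B_k$ and operate each branch without idling.

We choose the other parameters in the order $j=n,n-1,\ldots,1$. First take $r_j>0$ so small that $nr_jN_k\le\epsilon$ for all $k>j$. Next put $p_j=r_j(1-e_j)/e_j$, so that $M_j$ is up with probability $e_j$. Finally, use Lemma 6.1 to take $N_j$ so large that (a) and (b) hold for branch $j$.

Consider the priority rule. A buffer whose machine is up rejects nothing, because its output capacity is $1$. Hence $B_k$ receives flow only on the set $J_k$ of times at which $M_1,\ldots,M_{k-1}$ are all down. By independence, the expected output of $M_k$ during $J_k\cap[0,t]$ is at most $t\,e_k\prod_{j<k}(1-e_j)$.

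On each component of $[0,t]\setminus J_k$, machine $M_k$ produces at most $N_k$. Each component, except possibly the first, begins with a repair of some $M_j$ with $1\le j<k$. The expected number of components is therefore at most $1+t\sum_{j<k}r_j$. Since $N_k\sum_{j<k}r_j\le\epsilon$, we obtain (6.1). ∎

**Theorem 6.1:** a) Let $n\ge2$ and $c_1=\cdots=c_n=1$. The infimum of $G^u/G^*$ over Markovian systems and causal non-idling controls is $\gamma_n$.

b) For $n=2$ and $c_2/c_1=\kappa\in(0,1]$, this infimum is $\gamma(\kappa)$.

c) For every $(b_1,\ldots,b_n)\in(0,1)^n$, there is a sequence of Markovian systems along which $\beta_i\to b_i$ for all $i$ and, under the priority rule, $\beta^u\to\prod_ib_i$.

**Proof:** The lower bounds in (a) and (b) were proved in Section 5.

For (a), take $e_i=\theta_i=1/n$ in Lemma 6.2. The priority rule has $G^u\le\gamma_n+n\epsilon$, while $G^*\ge1-n\epsilon$.

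For (b), exchange the labels in Lemma 6.2, so that $B_2$ has priority. Take $e_1+e_2\ge1$ and $\theta=(e_1,1-e_1)$. Letting $\epsilon\downarrow0$ shows that the infimum is at most

$$\frac{e_1(1-e_2)+\kappa e_2}{e_1+\kappa(1-e_1)}.$$

For $e_1=\sqrt\kappa/(1+\sqrt\kappa)$ and $e_2=1-e_1$, this equals $1-(1+\sqrt\kappa)^{-2}$. As $e_1,e_2\uparrow1$, it tends to $\kappa$.

For (c), take $e_i=1-b_i$ and $\theta_i=e_i/n$, and let $\epsilon\downarrow0$. Part (a) of the lemma gives $\beta_i\to b_i$. Summing (6.1) over $k$ gives $\liminf\beta^u\ge\prod_ib_i$, and Theorem 4.1 gives the matching upper bound. ∎

The last result of this section shows that the improvement over one half depends on both of our assumptions.

**Proposition 6.1:** Let $n=2$ and $c_1=c_2=1$. No guarantee greater than $1/2$ holds for the priority rule in either of the following classes of systems.

a) The lead machine is reliable, and $\alpha_1=\alpha_2$ is a two-state Markov chain.

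b) The downstream machines are reliable, and the lead capacity $a(t)$ is a Markov chain with two positive values.

**Proof:** a) Let all maximum rates, and the common failure and repair rates, equal $1$. Let $N_2=\epsilon$. Under the priority rule, $B_2$ receives flow only while $M_2$ is down. So $M_2$ produces at most $\epsilon$ per up period, and $G^u\le(1+\epsilon)/2$.

Alternatively, feed $B_2$ while the downstream machines are up and $B_1$ while they are down. By Lemma 6.1, the throughput tends to $1$ as $N_1\to\infty$.

b) Let $\mu_1^*=\mu_2^*=N_2=1$. Let $a$ take the values $1$ and $1+1/\epsilon$, where the higher value has stationary probability $\epsilon$ and is left at rate $1$. Under the priority rule, $B_2$ receives nothing while $a=1$. These low periods begin at long-run rate $\epsilon$, so the throughput of $M_2$ is at most $2\epsilon$. Thus $G^u\le1+2\epsilon$.

Alternatively, send a constant unit flow to $B_2$ and offer the remainder, whose mean is $1$, to $B_1$. The throughput tends to $2$ as $N_1\to\infty$. ∎

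## 7. CONCLUSIONS – GENERALIZATIONS

The product bound rests on three properties of the system. The supply, read backwards, is a renewal stream or a fluid version of one. The branches are independent. The level in each branch is a monotone functional of its past cumulative supply. These properties also hold in familiar systems with discrete customers.

Consider $n$ stations fed by one renewal process with positive interarrival times. Station $i$ has $m_i\ge1$ identical exponential servers and room for $N_i\ge m_i$ customers in all. Service rates may differ between stations. We generate service by independent Poisson clocks, independent of the arrivals: clock $j$ of a station removes a customer if at least $j$ are present. Let $\pi_i$ be the stationary loss probability of station $i$ when it alone is offered the entire stream.

**Theorem 7.1:** In this system, under any routing rule that loses a customer only when all stations are full,

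$$\limsup_{k\to\infty}P(\text{customer }k\text{ is lost})\le\pi_1\cdots\pi_n. \tag{7.1}$$

**Proof:** Extend the clocks to the whole time axis, and put the origin at the arrival of customer $k$. The shifted clocks are still independent of the arrivals. The distances back to the earlier arrivals are the first $k-1$ terms of a renewal stream $\tau$.

Fix $t>0$ and the clocks. Let $\Gamma_i(\sigma)$ be the number present at time $0$ if station $i$ starts full at time $-t$ and is offered customers at the times $-\sigma_j\ge-t$. (If there are infinitely many such times, take the supremum over initial segments of $\sigma$.)

An arrival acts by $U(x)=\min\{x+1,N_i\}$, and clock $j$ acts by $D_j(x)=x-\mathbf 1\{x\ge j\}$. These maps are nondecreasing, and

$$U(x)\ge x,\qquad D_j(U(x))\le U(D_j(x)).$$

Thus neither adding an arrival nor moving one closer to time $0$ can lower the final state. Hence $\Gamma_i$ is increasing.

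Let $\rho^i$ be the backward stream of earlier customers sent to station $i$. If the system has been running for at least $t$ time units, customer $k$ finds at most $\Gamma_i(\rho^i)$ customers there. This condition has probability tending to $1$ as $k\to\infty$.

Apply Theorem 3.1 conditionally on the clocks, and then use their independence across stations. The left side of (7.1) is at most $\prod_iP(\Gamma_i(\tau)=N_i)$.

Almost surely, some gap of $\tau$ contains $N_i$ rings of the first clock of station $i$. The station is then emptied, whatever its earlier state. So $\Gamma_i(\tau)$ converges to the stationary number found by an arrival as $t\to\infty$, and the $i$-th factor tends to $\pi_i$. ∎

For the two-buffer problem of Ref. 3, with unit output values and no storage cost, our results place the throughput of every non-idling switching policy, as well as the optimal throughput, in the interval

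$$\Big[\,F_1+F_2-\frac{F_1F_2}{A},\ \ \min\{A,F_1+F_2\}\Big].$$

Its endpoints require only two single-buffer calculations, and its length is $\min\{F_1F_2/A,\ A\beta_1\beta_2\}$. One can therefore bound the possible benefit of optimizing the switching curves before attempting to compute them. That benefit never exceeds a quarter of the optimum.

We have not treated storage costs, under which voluntary idling can be desirable. We have also not determined the best guarantee for arbitrary non-idling policies when $n\ge3$ and the output values differ, or which non-exponential up times of the lead machine preserve (1.2).
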